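# Polyhedral Wasserstein-Robust Second-Order Dominance Constraints Have Accuracy Exponent 3/4 under SETH

Claude

*Autonomous unpublished manuscript*

A distributionally robust second-order stochastic dominance constraint imposes one worst-case expectation bound for every real threshold. Discretizing the threshold reaches accuracy $\delta$ with $O(1/\delta)$ linear programs. We determine how far this can be improved in the model of Peng and Delage, with a polytope support, piecewise linear concave performance functions, the $\ell_1$- or $\ell_\infty$-norm, and data of unit scale. For a type-1 Wasserstein ball, we verify the constraint, and optimize over it, in time $\delta^{-3/4}$ times a polynomial in the input size and $\log(1/\delta)$. Under the Strong Exponential Time Hypothesis (SETH), no exponent $\alpha<3/4$ is achievable, even when the number of affine pieces is a constant depending on $\alpha$. The same lower bound holds unconditionally when the support is given by a separation oracle. For a type-$\infty$ ball, the optimal exponent in both senses is $1/2$. We also give a fixed instance on which the finite adaptability approximation of Peng and Delage needs $\Omega(1/\delta)$ intervals.

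*Key words*: Robust stochastic dominance, Wasserstein ambiguity set, fine-grained complexity, oracle lower bound, finite adaptability

## 1. Introduction

Stochastic dominance constraints, introduced by Dentcheva and Ruszczyński (2003), require the random outcome of a decision to be preferable to a reference outcome. Peng and Delage (2024) study the distributionally robust second-order stochastic dominance constrained problem (DRSSDCP), in which dominance must hold for every distribution in a Wasserstein ball around the data.

At any single threshold $t$, their constraint has a linear programming (LP) representation, in which a multiplier $\lambda$ prices the transport budget. The difficulty is that all thresholds must be checked, and the right multiplier changes with the threshold. Peng and Delage partition the threshold interval, hold $\lambda$ constant on each part, and refine. They observe that the problem appears intractable, but give neither a convergence rate nor a lower bound.

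Two rates suggest themselves. The constraint is Lipschitz in $t$, so $O(\delta^{-1})$ thresholds suffice. It is also built from concave functions, and a Lipschitz concave function of one variable is approximated by $O(\delta^{-1/2})$ chords. We show that the true rate lies strictly between the two.

Our contributions concern polyhedral instances of unit scale (Assumptions 1 and 2).

- On the algorithmic side, we compute the largest violation of the constraint within $\delta$ using $\delta^{-3/4}$ LPs, up to a factor polynomial in the numbers of samples and pieces and in $\log(1/\delta)$ (Theorem 1). The same exponent applies to optimization (Corollary 1).

- On the complexity side, we prove that $3/4$ is optimal. This holds under SETH for supports described by inequalities (Theorem 2), and unconditionally for supports described by an oracle (Theorem 3). The hard instances have an affine reference performance, $O(\log(1/\delta))$ samples, and a number of pieces that depends only on the exponent to be excluded.

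- On the modeling side, we show that the exponent falls to exactly $1/2$, in both senses, for the type-$\infty$ ball (Theorem 4). The extra factor $\delta^{-1/4}$ is therefore the price of letting the samples share a transport budget.

- Regarding existing methods, we show that piecewise constant multipliers can require $\Omega(1/\delta)$ intervals, however these are chosen (Proposition 5).

Section 2 reviews related work and Section 3 fixes the model. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 treats the type-$\infty$ ball, and Section 7 concludes. All proofs are in the Appendix.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $(x)^+=\max(x,0)$. Unit vectors are denoted by $\mathbf e_i$. The *size* of an instance is its binary encoding length, including that of $\delta$.

## 2. Literature Review

Robust stochastic dominance is due to Dentcheva and Ruszczyński (2010). Its Wasserstein version was studied independently by Peng and Delage (2024) and Mei et al. (2022), using the duality theory of Mohajerin Esfahani and Kuhn (2018) and Gao and Kleywegt (2023). Mei et al. bound the error of their sample approximation linearly in the threshold mesh. Together with the LP representation at each threshold, such a bound gives the rate $O(1/\delta)$. We know of no better published rate for general polytope supports, and of no published lower bound on the rate.

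A related literature treats problems with one nonconvex direction. Quadratic programming with one negative eigenvalue is NP-hard (Pardalos and Vavasis 1991; see also Matsui 1996), yet it can be approximated with about $\delta^{-1/2}$ convex programs (Vavasis 1992). The same rate governs chord approximation of a convex function (Rote 1992). From these hardness proofs we take the idea of storing a combinatorial solution in the digits of one number. To get beyond the exponent $1/2$, we make the dual multiplier carry digits as well.

We borrow three other ideas. Composing polyhedral relations to describe a complicated polytope compactly goes back to Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Geometric grids for relative approximation are used by Papadimitriou and Yannakakis (2000) and, for convex curves, by Diakonikolas and Yannakakis (2008). Our joint use of a primal and a dual grid is in the spirit of the pairing of caps with dual caps in Arya et al. (2012).

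## 3. Preliminaries

### 3.1. The Dominance Constraint

Let $\hat\xi_1,\dots,\hat\xi_M\in\Xi\subset\mathbb R^m$ be samples. Let $\mathcal P$ be the set of distributions on $\Xi$ within type-1 Wasserstein distance $\epsilon>0$ of their empirical distribution. For a controlled performance $f(x,\xi)$ and a reference performance $f_0(\xi)$, put

$$g(\xi,t):=(t-f(x,\xi))^+-(t-f_0(\xi))^+=\min(t,f_0(\xi))-\min(t,f(x,\xi)),$$

$$V(t):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[g(\xi,t)],\qquad v:=\sup_{t\in\mathbb R}V(t)\ge0. \tag{1}$$

We display the decision $x$ only when it varies. Robust second-order dominance holds exactly when the *violation* $v$ is zero. For a tolerance $\phi\geq0$, the $\phi$-DRSSDCP is

$$\underset{x\in\mathcal X}{\text{minimize}}\ c^\top x\quad\text{subject to}\quad v(x)\le\phi. \tag{2}$$

**Assumption 1.** *All data are rational, $\Xi$ and $\mathcal X$ are polytopes, and the norm is $\ell_1$ or $\ell_\infty$. We have $f=\min_{n\in[N]}f_n$, with each $f_n$ affine in $x$ and in $\xi$ separately. The function $f_0$ is a minimum of at most $N$ affine functions.*

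**Assumption 2.** *The diameter of $\Xi$ is at most $1$, and $\epsilon\le1$. For each $x\in\mathcal X$, all affine pieces of $f$ and $f_0$ are $\frac12$-Lipschitz in $\xi$. Finally, $f_0(\Xi)\subseteq[0,1]$.*

Assumption 1 is the setting in which Peng and Delage obtain LPs. Assumption 2 fixes the units. It is met by rescaling and adding a common constant to $f$ and $f_0$, which divides $v$ by twice the product of a Lipschitz bound and a diameter bound.

The function $g$ is nondecreasing in $t$ for $t\le\min f_0$ and nonincreasing for $t\ge\max f_0$. Hence $v=\max_{t\in[0,1]}V(t)$.

### 3.2. Dual Representation

We have $g=\max_{n\in[N+1]}g_n$, where $g_n:=\min(t,f_0)-f_n$ for $n\le N$ and $g_{N+1}:=\min(t,f_0)-t$. Each $g_n$ is jointly concave in $(\xi,t)$ and 1-Lipschitz in each argument. Define $P:=M(N+1)$ functions

$$\psi_{in}(t,\lambda):=\max_{\xi\in\Xi}\ g_n(\xi,t)-\lambda\|\xi-\hat\xi_i\|. \tag{3}$$

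Each is concave in $t$, convex and nonincreasing in $\lambda$, and 1-Lipschitz in each argument. One evaluation is one LP. Wasserstein duality (Mohajerin Esfahani and Kuhn 2018, Theorem 4.2) gives

$$V(t)=\min_{\lambda\in[0,1]}L(t,\lambda),\qquad L(t,\lambda):=\lambda\epsilon+\frac1M\sum_{i\in[M]}\max_{n\in[N+1]}\psi_{in}(t,\lambda). \tag{4}$$

Multipliers above $1$ are unnecessary because $\psi_{in}(t,\cdot)$ is constant there.

### 3.3. Computational Model

**Definition 1 ($\delta$-verification).** Given an instance, a decision $x$, and $\delta\in(0,1)$, distinguish $v=0$ from $v\ge\delta$.

Unless stated otherwise, $\Xi$ is given by inequalities. In the *oracle model*, it is given by a separation oracle and a bound on the encoding length of each inequality. For polyhedra given in this way, emptiness testing and linear optimization take oracle-polynomial time (Grötschel et al. 1988, Section 6.4).

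We use SETH (Impagliazzo and Paturi 2001) only through the following consequence: for no $\alpha<1$ can satisfiability of CNF formulas in $\bar n$ variables be decided in time $2^{\alpha\bar n}$ times a polynomial in the formula length.

## 4. A Solution Scheme with Exponent 3/4

**Theorem 1.** *Under Assumptions 1 and 2, a deterministic algorithm computes $\hat t$ and $\hat v$ with $v-\delta\le\hat v\le V(\hat t)$ in time $\delta^{-3/4}\operatorname{poly}(\mathrm{size})$. It accesses $\Xi$ only through $\delta^{-3/4}\operatorname{poly}(M,N,\log(1/\delta))$ LPs, so the time bound also holds in the oracle model.*

**Corollary 1.** *Under Assumptions 1 and 2, in time $\delta^{-3/4}\operatorname{poly}(\mathrm{size})$ one can either establish that (2) is infeasible, or find $x\in\mathcal X$ with $v(x)\le\phi+\delta$ whose cost exceeds the optimal value of (2) by at most $\delta$.*

Let $\eta$ be the largest power of $1/16$ not exceeding $\delta/24$, and put $\ell:=\log_2(1/\eta)$. We evaluate the functions (3) only on the grid $\Gamma:=\eta\mathbb Z\cap[0,1]$. A *block* is a set of consecutive points of $\Gamma$, stored by its endpoints.

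### 4.1. One Partition for All Multipliers

For a block $I$, let $\tilde\psi_{in}(\cdot,\lambda)$ be the chord of $\psi_{in}(\cdot,\lambda)$ between the endpoints of $I$. The first step finds blocks on which these chords are accurate for all multipliers at once.

**Proposition 1.** *Let $Q$ be a power of two with $e:=Q^{-4}\ge\eta$. With $O(PQ^3\ell)$ LPs one can partition $\Gamma$ into $O(PQ^3)$ blocks such that, on each block $I$,*

$$0\le\psi_{in}(t,\lambda)-\tilde\psi_{in}(t,\lambda)\le3e\qquad\forall t\in I,\ \lambda\in[0,1],\ i,\ n. \tag{5}$$

### 4.2. Tracking the Multiplier

Proposition 1 is not enough, because the optimal multiplier can travel far within one block. Let $\lambda(t)$ be the smallest minimizer of $L(t,\cdot)$ on $\Gamma$. For a set of nodes $\Lambda\subseteq\Gamma$, let $\psi^\Lambda_{in}(t,\cdot)$ be the piecewise linear interpolant of $\psi_{in}(t,\cdot)$ at $\Lambda$. Define $L^\Lambda$, $\tilde L$ and $\tilde L^\Lambda$ by substituting $\psi^\Lambda$, $\tilde\psi$ and $\tilde\psi^\Lambda$ for $\psi$ in (4).

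**Definition 2 (cell).** A *cell of accuracy $e$* is a block $I$ with a set $\Lambda$ of at most seven nodes such that, for all $t\in I$,

$$\lambda(t)\in\operatorname{conv}\Lambda\quad\text{and}\quad L^\Lambda(t,\lambda(t))\le L(t,\lambda(t))+e.$$

**Proposition 2.** *Let $e\geq\eta$, and let $B\ge1$ be an integer. Consider a cell of accuracy $B^2e$ that lies in a block satisfying (5). It can be partitioned into $O(P^2\ell^2B)$ cells of accuracy $18e$, using $\operatorname{poly}(P,\ell,B)$ LPs and time $\operatorname{poly}(\mathrm{size},B)$.*

### 4.3. The Algorithm

Suppose we improve the accuracy by a factor $R^4$. Proposition 1 then allows $R^3$ times as many blocks, while Proposition 2 multiplies the number of cells by only $O(P^2\ell^2R^2)$. We take $R$ to be a sufficiently large power of two of order $P^2\ell^2$, so that the first rate dominates.

**Algorithm 1** Multiscale partition

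1. Start from the single cell $(\Gamma,\{0,1\})$, which has accuracy $1$, and set $Q:=1$.
2. While $Q<\eta^{-1/4}$:
   - set $Q:=\min(RQ,\eta^{-1/4})$ and $e:=Q^{-4}$;
   - intersect the current cells with the blocks of Proposition 1;
   - refine each resulting cell by Proposition 2 with $B:=5R^2$.
3. On each cell, maximize $\tilde V(t):=\min_{\lambda\in\operatorname{conv}\Lambda}\tilde L^\Lambda(t,\lambda)$ to within $\eta$.
4. Return the best threshold $\hat t$ and $\hat v:=\tilde V(\hat t)-19\eta$.

## 5. Matching Lower Bounds

In this section $\mathcal X$ is a single point, so the bounds also apply to the task in Corollary 1. They hold for either norm.

**Theorem 2.** *Assume SETH. For every $\alpha<3/4$ there is an $N$ such that $\delta$-verification under Assumptions 1 and 2 cannot be solved in time $\delta^{-\alpha}\operatorname{poly}(\mathrm{size})$. This holds even when $f$ has $N$ pieces, $f_0$ is affine, $M=O(\log(1/\delta))$ and $m=O(\log^2(1/\delta))$.*

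**Theorem 3.** *For every $\alpha<3/4$ there are arbitrarily small $\delta$ for which every randomized algorithm that solves $\delta$-verification with probability at least $2/3$ in the oracle model needs at least $\delta^{-\alpha}$ queries in the worst case. The instances satisfy the restrictions of Theorem 2 and have size polynomial in $\log(1/\delta)$.*

### 5.1. Reduction to Pricing Systems

We first isolate the structure that causes the difficulty. Each of several agents picks a point $u=(y,r,z)$, consisting of a threshold, a resource contribution and a cost. The agents must agree on the threshold and balance the resource. Put

$$\Phi(u;t,\theta,\lambda):=z+\theta(t-y)-\lambda r.$$

**Definition 3 (pricing system).** A *pricing system* consists of $J\ge2$ positive weights $W_i$ summing to one, and nonempty polytopes $Z_{in}\subseteq[-1,1]^3$ for $i\in[J]$, $n\in[N]$. Each $Z_{in}$ is given as the projection of a polytope $\Pi_{in}\subseteq[-1,1]^{m_0}$ on its first three coordinates.

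- The system is *balanced* if there are $u_i=(y_i,r_i,z_i)\in\bigcup_nZ_{in}$ with $y_1=\dots=y_J$ and $\sum_iW_ir_i=\sum_iW_iz_i=0$.
- It has *margin* $\gamma$ if for every $t\in\mathbb R$ there are $\lambda,\theta_{in}\in[-1,1]$ and $q\in\mathbb R^J$ such that $\sum_iW_iq_i\ge\gamma$ and $\Phi(u;t,\theta_{in},\lambda)\ge q_i$ for all $i$, $n$ and $u\in Z_{in}$.

**Proposition 3.** *From a pricing system and $\gamma\in[0,1]$, one can construct in polynomial time an instance satisfying Assumptions 1 and 2, with $J+1$ samples, $N$ pieces, affine $f_0$ and $m=O(JNm_0)$. One also obtains a number $\kappa\in(0,1)$ with $1/\kappa\le\operatorname{poly}(J,N,m_0)$ such that:*

*(a) if the system has margin $\gamma$, then $v=0$;*

*(b) if the system is balanced, then $v\ge\kappa\gamma$. If it is balanced with all $r_i=0$, this also holds for the type-$\infty$ ball of the same radius.*

### 5.2. A Self-Similar Family

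Fix an integer $k\ge1$ and $\nu\in\{0,2\}$. The value $\nu=0$ is needed only in Section 6. Put

$$D:=2^k,\quad p:=\frac1{20D},\quad w:=p^{1+\nu},\quad s:=p^{1+\nu/2},\quad E:=pw=s^2,\quad C:=\frac{20}w.$$

The alphabet is $\mathcal A:=\{0,\dots,D-1\}\times\{0,\dots,D^\nu-1\}$. To a letter $a=(a',a'')$ we attach

$$\theta_a:=10pa',\quad r_a:=\lambda_a:=10p^2a'',\quad y_a:=\theta_a+3p^3a'',\quad z_a:=\theta_ay_a-\tfrac12\theta_a^2+\tfrac12r_a^2,$$

and two affine maps,

$$T_a(y,r,z):=(y_a+wy,\ r_a+sr,\ z_a+\theta_awy+\lambda_asr+Ez),$$

$$S_a(t,\theta,\lambda):=(y_a+wt,\ \theta_a+p\theta,\ \lambda_a+s\lambda).$$

The exponent is already visible. For $\nu=2$ there are $D^3$ letters with disjoint threshold windows, and each map shrinks costs by a factor $E$ of order $D^{-4}$. The slope $\theta$ distinguishes $D$ groups of letters, and the multiplier distinguishes the $D^2$ letters of each group.

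Let $H\ge1$, and let $\Omega\subseteq\mathcal A^{kH}$ be a set of words. A *test* for $\Omega$ is a system of linear inequalities on tuples $(\chi_1,\dots,\chi_{kH})$ of probability vectors on $\mathcal A$. It must be satisfied by the uniform tuple and by the indicator tuple of each word in $\Omega$, and it must imply

$$\sum_{l}\bigl(1-\chi_l(a_l)\bigr)\ge\tfrac12\qquad\text{for every word }(a_1,\dots,a_{kH})\notin\Omega. \tag{6}$$

**Proposition 4.** *Fix $k$ and $\nu$. From a test for $\Omega$, one can construct in polynomial time a pricing system with $J=H+1$, $N=|\mathcal A|^k$ and $m_0=O(H)$. If $\Omega\ne\emptyset$, it is balanced, with all $r_i=0$ when $\nu=0$. If $\Omega=\emptyset$, it has margin*

$$\gamma:=\tfrac12E^{kH}(C+1)^{-H}. \tag{7}$$

Each of the first $H$ agents selects $k$ letters, and costs a factor $C+1$ in the margin. This factor is only of the order of $1/w$, the threshold contraction of a single letter. Its effect on the exponent therefore vanishes as $k$ grows.

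### 5.3. The Limit of Finite Adaptability

The conservative approximation of Peng and Delage (their problem (10)) uses one multiplier $\lambda_j$ on each of $K$ intervals. It accepts a decision at tolerance $\phi$ only if $L(t,\lambda_j)\le\phi$ throughout the $j$-th interval, for every $j$.

**Proposition 5.** *There are a fixed instance satisfying Assumptions 1 and 2, with $M=3$, $N=2$ and $v=0$, and a constant $c_1>0$, such that the conservative approximation with any $K$ intervals is infeasible whenever $\phi<c_1/K$.*

Thus no rule for choosing the intervals brings that approximation to the rate of Theorem 1. At $\phi=0$, every finite partition rejects this feasible decision.

## 6. The Type-$\infty$ Ball

Peng and Delage also consider the type-$\infty$ ball, in which each sample may move by at most $\epsilon$. No multiplier then couples the samples.

**Theorem 4.** *For the type-$\infty$ ball, Theorems 1, 2 and 3 hold, under their respective assumptions, with $3/4$ replaced by $1/2$.*

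## 7. Concluding Remarks

For polyhedral instances of unit scale, the rate $1/\delta$ of threshold discretization can be improved to $\delta^{-3/4}$. Under SETH, or in the oracle model, the exponent cannot be lowered further.

The polynomial factor in Theorem 1 is large, and we make no claim about practical speed. The lower bounds use general polytopes of growing dimension, and their number of pieces grows as $\alpha$ approaches $3/4$. They do not determine the exponent for box supports or for a fixed small $N$, such as the portfolio case $N=1$.

## Appendix A: Proofs

The *slope* of a function $\varphi$ at a grid point $t$ means $(\varphi(t+\eta)-\varphi(t))/\eta$. On a block, a function differs from its chord by at most the length of the block times the range of its slopes.

### A.1. Proof of Proposition 1

For $r\in[0,1]$ define

$$h_{in}(t,r):=\min_{\lambda\in[0,1]}\{\psi_{in}(t,\lambda)+\lambda r\}=\max_{\xi\in\Xi}\{g_n(\xi,t)-(\|\xi-\hat\xi_i\|-r)^+\}.$$

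The equality is the minimax theorem. Thus $h_{in}$ is evaluated by one LP, and it is concave and 1-Lipschitz in $t$.

Put $\rho:=Q^{-2}$, so that $\rho^2=e$, and let $G:=\rho\mathbb Z\cap[0,1]$. Consider the $O(PQ^2)$ functions $\psi_{in}(\cdot,\lambda)$ and $h_{in}(\cdot,r)$ with $\lambda,r\in G$. For each, the integer part of $Q$ times the slope is monotone and takes at most $2Q+1$ values. Binary search locates its changes with $O(Q\ell)$ evaluations.

Cut $\Gamma$ at all these changes and at the multiples of $Q^{-3}$. This gives $O(PQ^3)$ blocks. On each, all the functions considered are within $Q^{-1}Q^{-3}=e$ of their chords.

It remains to treat multipliers outside $G$. Fix $i$, $n$ and a point $t$ of a block, and put $u:=\psi_{in}(t,\cdot)$ and $\tilde u:=\tilde\psi_{in}(t,\cdot)$. Both are convex, and $\tilde u\le u$ by concavity in $t$. The minimum of a convex combination of functions is at least the same combination of their minima. Therefore

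$$u\le\tilde u+e\ \text{ on }G,\qquad\min_\lambda\{u(\lambda)+\lambda r\}\le\min_\lambda\{\tilde u(\lambda)+\lambda r\}+e\quad\forall r\in G. \tag{8}$$

Suppose that $u(\lambda_0)-\tilde u(\lambda_0)>3e$. Then $\lambda_0\notin G$. Let $\lambda_1\in(\lambda_0,\lambda_0+\rho)$ be the next point of $G$. Let $u_0(\lambda)=u(\lambda_0)-r_0(\lambda-\lambda_0)$ be a supporting line of $u$, so that $r_0\in[0,1]$. Choose $r\in G$ with $0\le r_0-r\le\rho$.

The convex function $\tilde u-u_0$ is below $-3e$ at $\lambda_0$ and at least $-e$ at $\lambda_1$. Beyond $\lambda_1$ it therefore grows at rate at least $2e/\rho=2\rho$. For $\lambda\ge\lambda_0+2\rho$ this yields

$$(u-u_0)(\lambda)\ge(\tilde u-u_0)(\lambda)\ge-e+2\rho(\lambda-\lambda_0-\rho)\ge(r_0-r)(\lambda-\lambda_0)-2e.$$

For $\lambda<\lambda_0+2\rho$ the outer inequality also holds, since its left side is nonnegative and its right side is nonpositive. Rearranging, for all $\lambda\in[0,1]$,

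$$u(\lambda)+\lambda r\ge u(\lambda_0)+\lambda_0r-2e>\tilde u(\lambda_0)+\lambda_0r+e.$$

This contradicts (8). □

### A.2. Proof of Proposition 2

We first show how to reduce an interpolation error by the same factor at every point.

**Lemma 1.** *Let $u$ be convex, nonincreasing and 1-Lipschitz on $[a,b]$, where $a,b\in\Gamma$. With $O(B\ell^2)$ evaluations one can find a set $\Lambda\supseteq\{a,b\}$ of $O(B\ell)$ nodes such that*

$$u^\Lambda-u\le B^{-2}\bigl(u^{\{a,b\}}-u\bigr)+\eta\qquad\text{on }\Gamma\cap[a,b].$$

**Proof of Lemma 1.** The function $\varphi:=u^{\{a,b\}}-u$ is concave, with values in $[0,1]$ and slopes in $[-1,1]$. Moreover $u^\Lambda-u=\varphi-\varphi^\Lambda$. Divide $[0,1]$ into the class $[0,\eta)$ and $O(B\ell)$ geometric classes of ratio $1+1/B$.

Label each grid point of $[a,b)$ by the sign of the slope of $\varphi$, the class of its absolute slope, and the class of its value. By concavity, the labels form $O(B\ell)$ runs, which binary search locates. Take as nodes $b$ and the two ends of each run.

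On a run whose values or absolute slopes lie in $[0,\eta)$, we have $\varphi-\varphi^\Lambda\le\eta$. On any other run $[a',b']$, let $\sigma$ be the least absolute slope. The slopes have one sign and range at most $\sigma/B$. Hence, on this run,

$$\varphi-\varphi^\Lambda\le\frac{\sigma(b'-a')}B\le\frac{|\varphi(b')-\varphi(a')|}B\le\frac\varphi{B^2}.\qquad\square$$

*Adding nodes.* Let $(I,\Lambda)$ be the given cell. Apply Lemma 1, between consecutive nodes of $\Lambda$, to every $\psi_{in}(t,\cdot)$ with $t$ an endpoint of the surrounding block. Let $\Lambda'=\{\lambda_0<\dots<\lambda_q\}$ be the union of all nodes obtained, so that $q=O(PB\ell)$.

Adding nodes lowers the interpolant of a convex function, and the inequality of Lemma 1 is preserved by convex combinations. It therefore holds for $\tilde\psi_{in}(t,\cdot)$. With (5) and $\eta\le e$, we obtain

$$\psi^{\Lambda'}_{in}\le(1-B^{-2})\psi_{in}+B^{-2}\psi_{in}^\Lambda+4e$$

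at the grid points of $I\times\operatorname{conv}\Lambda$. Taking maxima and averages gives the same inequality for $L$. Since the cell has accuracy $B^2e$,

$$L^{\Lambda'}(t,\lambda(t))\le L(t,\lambda(t))+5e\qquad\forall t\in I. \tag{9}$$

*Cutting the block.* Each function $D_j(t):=\tilde L(t,\lambda_j)-\tilde L(t,\lambda_{j-1})$ is known explicitly, has $O(P)$ linear pieces, and takes values in $[-1,1]$. Classify a number by its sign and by the class of its absolute value among $[0,e/q),[e/q,2e/q),[2e/q,4e/q),\dots$. As $e/q\ge\eta^2$, there are $O(\ell)$ classes.

Cut $I$ wherever some $D_j$ changes class. This gives $O(qP\ell)=O(P^2\ell^2B)$ blocks. Fix one of them, $I'$.

*Discarding nodes.* Because $\tilde L(t,\cdot)$ is convex, the signs of the $D_j$ determine an index $j^*$ minimizing $\tilde L(t,\lambda_j)$ for all $t\in I'$. The excess $\Delta_j(t):=\tilde L(t,\lambda_j)-\tilde L(t,\lambda_{j^*})$ is the sum of the $|D_l(t)|$ between $j$ and $j^*$. Hence

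$$\Delta_j(t)\le2\Delta_j(t')+e\qquad\forall t,t'\in I'.$$

Fix $t'\in I'$. Let $j_-$ and $j_+$ be the smallest and largest indices with $\Delta_j(t')\le7e$. Throughout $I'$ we then have $\Delta_j\le15e$ for $j_-\le j\le j_+$, and $\Delta_j>3e$ for all other $j$. Let $\Lambda''$ consist of the existing nodes with indices

$$j_--1,\quad j_-,\quad j^*-1,\quad j^*,\quad j^*+1,\quad j_+,\quad j_++1.$$

For $j\notin[j_-,j_+]$, (5) gives $L(t,\lambda_j)>L(t,\lambda_{j^*})$. Convexity and $\lambda(t)\in\operatorname{conv}\Lambda'$ then imply $\lambda(t)\in\operatorname{conv}\Lambda''$.

If $\lambda(t)$ lies between two nodes of $\Lambda''$ that are consecutive in $\Lambda'$, then (9) applies. Otherwise it lies in $[\lambda_{j_-},\lambda_{j^*-1}]$ or $[\lambda_{j^*+1},\lambda_{j_+}]$. On these intervals $L\ge\tilde L\ge\tilde L(t,\lambda_{j^*})$ by convexity. The convex function $L^{\Lambda''}(t,\cdot)$ agrees with $L$ at their endpoints, so it is at most $\tilde L(t,\lambda_{j^*})+15e+3e$ on them. Thus $(I',\Lambda'')$ has accuracy $18e$. □

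### A.3. Proof of Theorem 1

Each round of Algorithm 1 divides $e$ by at most $R^4$, and $B^2\ge18R^4$. Proposition 2 therefore applies in every round. For an absolute constant $c_0$, the number $n_j$ of cells after round $j$ satisfies

$$n_j\le c_0P^2\ell^2R^2\,(n_{j-1}+PR^{3j}),\qquad n_0=1.$$

Let $R$ be the least power of two with $R\ge2c_0P^2\ell^2$. Induction gives $n_j\le PR^{3j+3}$. In the last round $R^j<R\eta^{-1/4}$. Hence $O(PR^6\eta^{-3/4})$ cells are processed in total. All LP parameters lie in $\Gamma$, so encoding lengths do not grow from round to round.

On a final cell, $L-3\eta\le\tilde L\le\tilde L^\Lambda\le L^\Lambda$. Also $L(t,\lambda(t))\le V(t)+\eta$, because $L$ is 1-Lipschitz in $\lambda$. Therefore

$$V(t)-3\eta\le\tilde V(t)\le V(t)+19\eta.$$

Since $V$ is 1-Lipschitz, its maximum on $\Gamma$ is at least $v-\eta$. It follows that $v-24\eta\le\hat v\le V(\hat t)$.

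It remains to carry out Step 3 in polynomial time per cell. Between consecutive nodes, each $\tilde\psi^\Lambda_{in}$ is an explicit linear combination of $1,t,\lambda,t\lambda$. For fixed $t$, the minimum defining $\tilde V(t)$ is attained at a node or at an isolated crossing of two of these functions. This gives $O(P^2)$ candidate multipliers, each a ratio of affine functions of $t$.

The signs of polynomially many polynomials in $t$ of degree at most two determine whether each candidate exists, whether it lies between its nodes, and which pieces attain the maxima there. Split the cell at their roots, treating the roots separately. On each part, $\tilde V$ is the minimum of explicit ratios of a quadratic to an affine function.

Whether $\tilde V$ reaches a given level at some grid point can thus be decided by sorting the roots of polynomially many quadratics. Bisection on the level completes Step 3. □

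### A.4. Proof of Corollary 1

The set $F:=\{x\in\mathcal X:V(x,t)\le\phi\ \forall t\in\Gamma\}$ contains the feasible set of (2). For each $t$, the constraint has an LP representation of polynomial size (Peng and Delage 2024, Proposition 6). Hence $F$ is a polytope whose inequalities have polynomial encoding length.

For a cost level $z$, run the ellipsoid emptiness test on $F\cap\{c^\top x\le z\}$. At a query $x\in\mathcal X$ with $c^\top x\le z$, compute $\hat t$ by Theorem 1. If $V(x,\hat t)\le\phi$, then $v(x)\le\phi+\delta$, and we stop with $x$. Otherwise the LP representation at $\hat t$ supplies a separating inequality.

After polynomially many queries, we either prove the set empty or obtain a point of cost at most $z$ and violation at most $\phi+\delta$. Bisection on $z$ finishes the proof. □

### A.5. Proof of Proposition 3

*The support.* Shift and scale each $\Pi_{in}$, and add a slack coordinate, so that it lies in a unit simplex. Then $y,r,z$ become linear functions with coefficients $O(m_0)$. Write $|\pi|$ for the sum of the entries of $\pi$, and put

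$$\tau:=1/J\le\tfrac12,\qquad\bar Y:=20J-\tau\gamma,\qquad U:=20J+30.$$

The variables are a probability vector $(\beta_0,\dots,\beta_J)$, vectors $\pi_{in}\in\operatorname{cone}\Pi_{in}$, and scalars $\pi_0$ and $\sigma$. They satisfy

$$0\le\pi_0\le\beta_0,\qquad\sum_n|\pi_{in}|\le\beta_i\quad(i\in[J]),\qquad\sigma=\pi_0+\sum_{i,n}\bigl(|\pi_{in}|-\tau W_ir(\pi_{in})\bigr).$$

The cones are described by homogenizing the inequalities of the $\Pi_{in}$. All variables are nonnegative. For $i=0,\dots,J$, the sample $\hat\xi_i$ has $\beta=\mathbf e_i$ and all other variables zero. Define

$$d_i:=\pi_0+\sum_{j,n}|\pi_{jn}|+\sigma+U(1-\beta_i).$$

As coordinates of $\xi$, use $(U\beta/2,\pi,\sigma)$ for the $\ell_1$-norm and $(d_0,\dots,d_J,\pi,\sigma)$ for the $\ell_\infty$-norm. In both cases $\|\xi-\hat\xi_i\|=d_i(\xi)$ on $\Xi$. For $\ell_\infty$ this uses $\beta_j\le1-\beta_i$ for $j\ne i$.

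*The performance functions.* Let $\xi_0^+$ be the point with $\beta=\mathbf e_0$ and $\pi_0=1$. For $\pi\in\Pi_{in}$, let $\xi_{in}(\pi)$ be the point with $\beta=\mathbf e_i$ and $\pi_{in}=\pi$. We call these points and the samples *generators*, since $\Xi$ is their convex hull. Define linear functions $Y,X,\alpha_1,\dots,\alpha_N$ of the variables by the following values.

| Generator | $Y$ | $X$ | $\alpha_{n'}$ | Distance to own sample |
|---|---|---|---|---|
| $\hat\xi_0$ | $-\bar Y-6$ | $1$ | $0$ | $0$ |
| $\xi_0^+$ | $-\bar Y$ | $1$ | $0$ | $2$ |
| $\hat\xi_i$, $i\ge1$ | $0$ | $0$ | $0$ | $0$ |
| $\xi_{in}(\pi)$ | $y$ | $(1-\tau)y+\tau W_i(z+2r)$ | $\mathbf 1\{n'=n\}$ | $2-\tau W_ir$ |

Set $f_0:=Y$, $f_n:=X-20\alpha_n$ and $\epsilon:=2$. On $\Xi$ we have $Y\le1$, $|X|\le2$ and $f\ge-22$.

The diameter and the Lipschitz constants are bounded by a polynomial in $J,N,m_0$. We argue in the present units and rescale by these bounds at the end, which determines $\kappa$. Note that only $\Xi$ depends on the inequalities describing the $\Pi_{in}$.

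*Part (b).* Move $\hat\xi_0$ to $\xi_0^+$, and move each other $\hat\xi_i$ to a generator representing $u_i$. The average distance is $2$. If all $r_i=0$, every distance equals $2$.

Let $t\in[-1,1]$ be the common first coordinate. The values of $g(\cdot,t)$ at the new points are $-\bar Y-t$ and $20+\tau t-\tau W_i(z_i+2r_i)$ for $i\in[J]$. They sum to $\tau\gamma$. Hence $v\ge\gamma/(J(J+1))$ before rescaling.

*Part (a).* We have $g\le0$ for $t\le-22$, and $g$ is nonincreasing in $t$ for $t\ge1$. So let $t\in[-22,1]$. For every $\mu\ge0$, weak duality gives

$$(J+1)V(t)\le(J+1)L(t,\mu)=\sum_{i=0}^J\Psi_i,\qquad\Psi_i:=\max_{\xi\in\Xi}\{g(\xi,t)-\mu(d_i(\xi)-2)\}. \tag{10}$$

We use only $\mu\in[1,3]$. For such $\mu$,

$$\Psi_0\le-\bar Y-t.$$

Indeed, $g\le Y-\min(t,f)$, which is convex in $\xi$, so it suffices to check the generators. At $\hat\xi_0$ and $\xi_0^+$ the bound follows from the table. At the others $d_0\geq U$, and the value is at most $23-(U-2)\le-\bar Y-1$.

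If $t\le-9$, take $\mu=1$. As $g\le t+22$, we have $\Psi_i\le t+24$ for $i\ge1$. The sum in (10) is then at most $(J-1)t+4J+1\le10-5J\le0$.

If $t\in[-9,1]$, take $\lambda,\theta_{in},q_i$ from the definition of margin, and let $\mu:=\lambda+2$. We claim that

$$\Psi_i\le b_i:=20+\tau t-\tau W_iq_i\qquad\forall i\in[J].$$

Since $Z_{in}\neq\emptyset$, we have $q_i\le12$, and so $b_i>9$. The piece $g_{N+1}\le0$ contributes at most $2\mu\le6$ to $\Psi_i$. For $n\le N$, put $\vartheta:=\tau(1-W_i\theta_{in})\in[0,1]$. Then

$$g_n-\mu(d_i-2)\le\vartheta t+(1-\vartheta)Y-X+20\alpha_n-\mu(d_i-2).$$

The right side is affine, so we again check the generators.

- At $\xi_{in}(\pi)$, which represents some $u\in Z_{in}$, it equals $20+\tau t-\tau W_i\Phi(u;t,\theta_{in},\lambda)\le b_i$.
- At the other generators with $\beta=\mathbf e_i$, it is at most $1+2+6=9$.
- At generators with $\beta\ne\mathbf e_i$, it is at most $23-(U-2)<0$.

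This proves the claim. The sum in (10) is therefore at most $\tau(\gamma-\sum_iW_iq_i)\le0$. □

### A.6. Proof of Proposition 4

We have $p\le1/40$, $0\le\theta_a\le1/2$, $0\le r_a\le1/40$, $0\le y_a-\theta_a\le p/100$ and $0\le z_a\le1/4$. Hence $T_a$ and $S_a$ map $[-1,1]^3$ into itself. The intervals $y_a+w[-1,1]$ of distinct letters are at distance at least $w$.

For a word $\mathbf a=(a_1,\dots,a_j)$, put $T_{\mathbf a}:=T_{a_1}\circ\dots\circ T_{a_j}$, and define $S_{\mathbf a}$ likewise. These maps have the same form as for a letter, with $p,w,s,E$ raised to the power $j$. Their constants are $(y_{\mathbf a},r_{\mathbf a},z_{\mathbf a})=T_{\mathbf a}(0)$ and $(y_{\mathbf a},\theta_{\mathbf a},\lambda_{\mathbf a})=S_{\mathbf a}(0)$, which lie in $[-1,1]^3$. Define

$$I_{\mathbf a}:=y_{\mathbf a}+w^j[-1,1],\qquad A_{\mathbf a}(t,\lambda):=z_{\mathbf a}+\theta_{\mathbf a}(t-y_{\mathbf a})-\lambda r_{\mathbf a}.$$

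Let $\zeta=(t,\theta,\lambda)=S_{\mathbf a}\zeta'$, where $\zeta'=(t',\theta',\lambda')\in\mathbb R^3$. Expanding and using $pw=s^2=E$ gives

$$\Phi(T_{\mathbf a}u;\zeta)=A_{\mathbf a}(t,\lambda)+E^j\Phi(u;\zeta'),\qquad A_{\mathbf{ab}}(t,\lambda)=A_{\mathbf a}(t,\lambda)+E^jA_{\mathbf b}(t',\lambda'). \tag{11}$$

The second identity is the first with $u=T_{\mathbf b}(0)$ and $\theta'=\theta_{\mathbf b}$.

The next lemma says that the prices belonging to one letter penalize every other letter.

**Lemma 2.** *Let $a\ne b$ be letters, $u\in[-1,1]^3$ and $\zeta'\in\mathbb R\times[-1,1]^2$. Then $\Phi(T_bu;S_a\zeta')\ge\Phi(T_au;S_a\zeta')+E$.*

**Proof of Lemma 2.** Put $\Delta_\theta:=\theta_b-\theta_a$ and $\Delta_r:=r_b-r_a$. Then $y_b-y_a=\Delta_\theta+0.3p\Delta_r$. With $u=(y,r,z)$, the difference of the two values of $\Phi$ equals

$$\tfrac12\Delta_\theta^2+\Delta_\theta(y_b-\theta_b+wy-p\theta')+\tfrac12\Delta_r^2+\Delta_r(sr-s\lambda'-0.3p^2\theta').$$

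If $\Delta_r\ne0$, then $\nu=2$, $s=p^2$ and $E=p^4$. The difference is therefore at least

$$|\Delta_\theta|\bigl(\tfrac12|\Delta_\theta|-3p\bigr)+|\Delta_r|\bigl(\tfrac12|\Delta_r|-3p^2\bigr).$$

If $\Delta_\theta\ne0$, the first term is at least $20p^2\ge E$. If $\Delta_r\ne0$, the second is at least $20p^4\ge E$. At least one of these cases occurs. □

The following lemma supplies a constant that does not depend on the length of the words.

**Lemma 3.** *Let $\mathbf a,\mathbf b$ be words of the same length $j$. If $|\lambda-\lambda_{\mathbf a}|\le s^j$ and $\operatorname{dist}(t,I_{\mathbf a})\le\operatorname{dist}(t,I_{\mathbf b})$, then*

$$A_{\mathbf b}(t,\lambda)-A_{\mathbf a}(t,\lambda)\le(C-1)\operatorname{dist}(t,I_{\mathbf b}).$$

**Proof of Lemma 3.** Assume $\mathbf a\neq\mathbf b$. By (11), removing a common first letter divides the left side by $E$ and the distances by $w$, and it preserves the hypotheses. As $E\le w$, it suffices to treat words with different first letters.

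Their intervals are at distance at least $w$, so $d:=\operatorname{dist}(t,I_{\mathbf b})\ge w/2$. Since $|t|\le1+d$ and $|\lambda|\le1$, both $|A_{\mathbf a}|$ and $|A_{\mathbf b}|$ are at most $4+d$. Finally, $8+2d\le18d/w\le(C-1)d$. □

*Chains.* Let

$$\mathcal R:=\operatorname{conv}\{(T_au,u,\mathbf e_a):a\in\mathcal A,\ u\in[-1,1]^3\}.$$

It suffices to take the corners of the cube, so $\mathcal R$ is described by $8|\mathcal A|$ convex weights. A *chain of length $j$* consists of $u_0,\dots,u_j$ and $\chi_1,\dots,\chi_j$ with $(u_{l-1},u_l,\chi_l)\in\mathcal R$ for all $l$. Chains form a polytope with $O(j)$ variables and constraints.

Let $\zeta'\in\mathbb R\times[-1,1]^2$ and $\zeta=(t,\theta,\lambda)=S_a\zeta'$. Every $(u,u',\chi)\in\mathcal R$ satisfies

$$\Phi(u;\zeta)\ge A_a(t,\lambda)+E\,\Phi(u';\zeta')+E(1-\chi(a)).$$

Indeed, this inequality is affine in $(u,u',\chi)$, and it holds at the points defining $\mathcal R$ by (11) and Lemma 2. Iterating it along a word $\mathbf a$ of length $j$, now with $\zeta=S_{\mathbf a}\zeta'$, gives for every chain

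$$\Phi(u_0;\zeta)\ge A_{\mathbf a}(t,\lambda)+E^j\Bigl[\Phi(u_j;\zeta')+\sum_{l\le j}(1-\chi_l(a_l))\Bigr]. \tag{12}$$

*The system.* Index the pieces by $\mathbf b\in\mathcal A^k$, and define the segments

$$F_{\mathbf b}:=\Bigl\{\Bigl(y,\ -\frac{r_{\mathbf b}}C,\ -\frac{z_{\mathbf b}+\theta_{\mathbf b}(y-y_{\mathbf b})}C\Bigr):y\in I_{\mathbf b}\Bigr\}\subset[-1,1]^3.$$

For $u\in F_{\mathbf b}$,

$$\Phi(u;t,\theta,\lambda)=-A_{\mathbf b}(t,\lambda)/C+(\theta+\theta_{\mathbf b}/C)(t-y). \tag{13}$$

For $i\le H$, let $Z_{i\mathbf b}$ be the set of points $u_0$ of chains of length $k(i-1)$ that end in $F_{\mathbf b}$. For every $\mathbf b$, let $Z_{J\mathbf b}$ be the set of points $u_0$ of chains of length $kH$ that end at $0$ and pass the test. This last set is nonempty because the uniform tuple passes.

The weights are $W_i:=C(C+1)^{-i}$ for $i\le H$ and $W_J:=(C+1)^{-H}$. They sum to one and satisfy $\sum_{l>i}W_l=W_i/C$ for $i\le H$. Hence, for all reals $o_1,\dots,o_H$,

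$$\sum_{i\le H}W_i\Bigl(\sum_{l<i}o_l-\frac{o_i}C\Bigr)+W_J\sum_{l\le H}o_l=0. \tag{14}$$

Given $\mathbf a_1,\dots,\mathbf a_H\in\mathcal A^k$ and $(t_0,\lambda_0)=(t,\lambda)$, we define $t_i$, $\lambda_i$ and $o_i$ by

$$t_{i-1}=y_{\mathbf a_i}+w^kt_i,\qquad\lambda_{i-1}=\lambda_{\mathbf a_i}+s^k\lambda_i,\qquad o_i:=E^{k(i-1)}A_{\mathbf a_i}(t_{i-1},\lambda_{i-1}).$$

By (11), $A_{\mathbf a_1\cdots\mathbf a_i}(t,\lambda)=o_1+\dots+o_i$.

*The case $\Omega\ne\emptyset$.* Take $\mathbf a=\mathbf a_1\cdots\mathbf a_H\in\Omega$ and $t:=y_{\mathbf a}$. Then $t_H=0$ and $t_{i-1}\in I_{\mathbf a_i}$ for all $i$. For $i\le H$, agent $i$ picks the image under $T_{\mathbf a_1\cdots\mathbf a_{i-1}}$ of the point of $F_{\mathbf a_i}$ with first coordinate $t_{i-1}$. Agent $J$ picks $T_{\mathbf a}(0)$.

All these points have first coordinate $t$. Write them as $(t,r_i,z_i)$. For every real $\lambda$, (11) and (13) give

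$$z_i-\lambda r_i=\sum_{l<i}o_l-\frac{o_i}C\quad(i\le H),\qquad z_J-\lambda r_J=\sum_{l\le H}o_l.$$

By (14), $\sum_iW_i(z_i-\lambda r_i)=0$ for all $\lambda$. The system is therefore balanced. If $\nu=0$, all $r_i$ vanish.

*The case $\Omega=\emptyset$.* Fix $t\in\mathbb R$. For $i=1,\dots,H$ in turn, choose $\mathbf a_i\in\mathcal A^k$ whose interval is nearest to $t_{i-1}$. Put $\lambda:=\lambda_{\mathbf a_1\cdots\mathbf a_H}$. Then $\lambda_H=0$ and all $\lambda_i$ lie in $[-1,1]$.

Fix $i\le H$ and $\mathbf b$. Let $\varsigma$ be $1$, $0$ or $-1$ according as $t_{i-1}$ is above, in or below $I_{\mathbf b}$. Put $\theta':=-\theta_{\mathbf b}/C+(1-1/C)\varsigma\in[-1,1]$. By (13) and Lemma 3, every $u\in F_{\mathbf b}$ satisfies

$$\Phi(u;t_{i-1},\theta',\lambda_{i-1})\ge\frac{-A_{\mathbf b}(t_{i-1},\lambda_{i-1})+(C-1)\operatorname{dist}(t_{i-1},I_{\mathbf b})}C\ge-\frac{A_{\mathbf a_i}(t_{i-1},\lambda_{i-1})}C.$$

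Let $\theta_{i\mathbf b}\in[-1,1]$ be the second coordinate of $S_{\mathbf a_1\cdots\mathbf a_{i-1}}(t_{i-1},\theta',\lambda_{i-1})$. Then (12) gives

$$\Phi(u;t,\theta_{i\mathbf b},\lambda)\ge q_i:=\sum_{l<i}o_l-\frac{o_i}C\qquad\forall u\in Z_{i\mathbf b}.$$

For the last agent, take $\theta_{J\mathbf b}:=\theta_{\mathbf a_1\cdots\mathbf a_H}$. Applying (12) with $\zeta'=(t_H,0,0)$, and then (6), gives the lower bound $q_J:=\sum_lo_l+E^{kH}/2$ on $Z_{J\mathbf b}$. By (14), $\sum_iW_iq_i=W_JE^{kH}/2=\gamma$. □

### A.7. Proof of Theorems 2 and 3

Combine Propositions 3 and 4, and put $\delta:=\kappa\gamma$. The resulting instance has $v=0$ if $\Omega=\emptyset$, and $v\ge\delta$ otherwise. For fixed $k$, the number $N$ is constant, $M=H+2$, $m=O(H^2)$ and $H\le\log_2(1/\delta)$.

There are $2^{\bar n}$ words, where $\bar n:=(1+\nu)k^2H$. We have $1/p\le2^{k+5}$ and $C+1\le2^{3k+20}$. Hence (7) gives

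$$\log_2\frac1\delta\le\Bigl(\frac{2+\nu}{1+\nu}+O(1/k)\Bigr)\bar n+O_k(\log\bar n). \tag{15}$$

Take $\nu=2$. Given $\alpha<3/4$, fix $k$ so large that $\delta^{-\alpha}\le2^{\alpha'\bar n}$ for some $\alpha'<1$ and all large $H$.

*Theorem 2.* Consider a CNF formula with nonempty clauses. Add $O_k(1)$ unused variables so that it has $\bar n$ variables for some $H$. Identify words with assignments, each letter fixing $(1+\nu)k$ variables. Let $\Omega$ be the set of satisfying assignments. For each clause, impose

$$\sum_l\chi_l\bigl(\{a:\text{ letter }a\text{ in position }l\text{ satisfies the clause}\}\bigr)\ge\tfrac12.$$

The uniform tuple and the satisfying assignments pass. If a word falsifies a clause, none of its letters is counted in that clause's inequality, which therefore implies (6). We thus have a test of polynomial size.

An algorithm with running time $\delta^{-\alpha}\operatorname{poly}(\mathrm{size})$ would now decide satisfiability in time $2^{\alpha'\bar n}$ times a polynomial. This contradicts SETH.

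*Theorem 3.* Use the inequalities (6) themselves as the test, with $\Omega=\emptyset$ or $\Omega=\{\mathbf a\}$. Each inequality has encoding length polynomial in $H$. The instance for $\{\mathbf a\}$ differs from the one for $\emptyset$ only by lacking the $N$ inequalities that $\mathbf a$ contributes to $\Xi$, one for each vector $\pi_{Jn}$.

Let the oracle return the first violated inequality in a fixed order, with the test inequalities last. If a query satisfies all earlier inequalities, then each $\pi_{Jn}$ represents a nonnegative multiple of a chain. A chain violates (6) for at most one word, since a violation forces $\chi_l(a_l)>1/2$ for every $l$. Each query is therefore answered differently for $\emptyset$ and $\{\mathbf a\}$ for at most $N$ words $\mathbf a$.

Choose $\mathbf a$ uniformly. Run an algorithm with at most $q$ queries on both instances, using the same random bits. The runs differ with probability at most $qN2^{-\bar n}$. Correctness requires this probability to be at least $1/3$. Hence $q\ge2^{\bar n}/(3N)\ge\delta^{-\alpha}$ for large $H$. □

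### A.8. Proof of Proposition 5

Take $J=2$, $W_1=W_2=1/2$, and

$$Z_{1,\pm}:=\{(y,\pm1,\pm y):|y|\le1\},\qquad Z_{2,\pm}:=\{(y,0,0):|y|\le1\}.$$

This system has margin $0$. To see this, take $q=0$ and $\theta_{2,\pm}=0$, and choose

$$(\lambda,\theta_{1,+},\theta_{1,-})=\begin{cases}(t,1,-1)&\text{if }|t|\le1,\\(1,1,0)&\text{if }t>1,\\(-1,0,-1)&\text{if }t<-1.\end{cases}$$

Proposition 3 with $\gamma=0$ gives an instance with $M=3$, $N=2$ and $v=0$. Before rescaling, its threshold interval contains $[-1,1]$.

For $|t|\le1$ and any $\mu\ge0$, bound the maxima in (10) from below by their values at $\xi_0^+$ and at the generators with $y=t$. This gives $3L(t,\mu)\ge|t-\mu+2|/4$.

One of the $K$ intervals meets $[-1,1]$ in length at least $2/K$. On it, $\sup_tL(t,\mu)\ge1/(12K)$ for every $\mu$. Rescaling changes only the constant. □

### A.9. Proof of Theorem 4

For the type-$\infty$ ball,

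$$V(t)=\frac1M\sum_i\max_n\bar h_{in}(t),\qquad\bar h_{in}(t):=\max\{g_n(\xi,t):\xi\in\Xi,\ \|\xi-\hat\xi_i\|\le\epsilon\}.$$

Each $\bar h_{in}$ is concave, 1-Lipschitz and evaluated by one LP. Put $Q:=\eta^{-1/2}$. Cut $\Gamma$ at the multiples of $1/Q$, and wherever the integer part of $Q$ times the slope of some $\bar h_{in}$ changes. This takes $O(PQ\ell)$ LPs and gives $O(PQ)$ blocks.

On each block, every $\bar h_{in}$ is within $\eta$ of its chord. Hence $V$ is within $\eta$ of a convex function that agrees with it at the endpoints. The best endpoint therefore has value at least $v-2\eta$, which proves the upper bound.

For the lower bounds, repeat A.7 with $\nu=0$. Proposition 3(a) remains valid because the type-$\infty$ ball lies inside the type-1 ball of the same radius. Proposition 3(b) applies because all $r_i=0$. The leading coefficient in (15) is now $2$, which excludes every $\alpha<1/2$. □
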